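# Quickest Search over Correlated Sequences: When Does It Pay to Go Back?

Claude

*Autonomous unpublished manuscript*

**Abstract**— Consider data sequences placed on a line, or on any tree with an infinite branch. Each sequence follows one of two known laws $F_0$ and $F_1$, and the labels form a stationary two-state Markov chain. The goal is to find one $F_1$ sequence with a prescribed error probability and the least mean delay. Quickest linear search discards a sequence for good, although under correlation later data keep changing its posterior. This paper asks what is lost by never going back. For Brownian observations with a fixed delay for each new sequence, the sign of the correlation decides. Under nonnegative correlation nothing is lost: an explicit two-threshold search along one branch is exactly optimal at every error level, even when revisits are free. Under negative correlation, one free step back beats every linear search at all sufficiently small error levels. The lower bound behind the first result also holds in discrete time and for non-homogeneous nonnegative correlation. Exact optimality does not extend to the discrete-time model of Heydari, Tajer, and Poor. There, with Gaussian data and a small sampling cost, going back strictly helps for every positive correlation.

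**Index Terms**— Correlated sequences, index policies, information relaxation, quickest search, switching delay.

## I. INTRODUCTION

In quickest search, a sensor examines many data streams, one at a time, until it can reliably name one that has a desired property. Examples include a radio looking for an idle band and a vehicle looking for a source along a road. Neighboring streams are then correlated, and reaching a new stream takes time.

Lai, Poor, Xin, and Georgiadis [2] formulated the problem for independent sequences, and its sample complexity is studied in [3]. Bayraktar and Kravitz [4] solved the Brownian version. Ubl, Robinson, and Hale [5] added switching costs and optimized a two-threshold rule under the Brownian approximation. None of these procedures returns to a discarded sequence. For independent sequences this agrees with index theory [6]–[8]: the posterior of a discarded sequence is frozen, so a new sequence remains preferable.

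Heydari, Tajer, and Poor [1] introduced linear search over sequences with Markov labels. They proved that under positive dependence a two-threshold rule is optimal among procedures that only move forward. Under correlation, however, the reason for moving only forward disappears. A discarded sequence can become likely again, and sampling it gives information about its neighbors. Remark 1 of [1] allows an earlier sequence to be declared, but not to be sampled again. In the classical linear search problem [9], by contrast, deciding when to turn around is the whole task.

Exact results on correlated alternatives mostly concern inspections that reveal a value outright. This is so for Markovian Pandora's boxes [10], nested search [11], and search along a Brownian path [12], [13]. For repeated noisy inspection, the best understood dependent prior has exactly one target among finitely many sequences. Following the most likely sequence is then asymptotically optimal for Gaussian mean shifts [14]. In the Brownian model it is exactly optimal under the uniform prior, as Simchi, Kochman, and Sabag recently proved [15], but not under all priors [16]. These results cover neither Markov labels nor access delays.

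This paper compares linear search with procedures that may resample and declare any sequence already reached, and may branch out from any of them. For a stationary start, the results are as follows.

1. With Brownian observations, a positive delay per new sequence, and nonnegative correlation, linear search is exactly optimal on every tree with an infinite branch (Theorem 2). The optimal delay is explicit.
2. In the same model with negative correlation, linear search is strictly suboptimal at small error levels (Theorem 3).
3. For non-homogeneous nonnegative correlation, each edge has an index, and the supremum of the indices gives a lower bound on the delay (Theorem 4).
4. In discrete time with nonnegative correlation, the gain from going back is bounded in terms of the overshoot and the two divergences (Theorem 5). In the model of [1], the gain is strictly positive under positive correlation, a small sampling cost, and a support condition (Theorem 6).

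To our knowledge, Theorem 2 is the first exact solution of a search over Markov-correlated labels that allows both repeated noisy observation and revisits.

The lower bound uses three known ideas: summing the surpluses of independent arms, as in proofs of the index theorem [17]; revealing side information that makes correlated arms independent [18]; and representing positive dependence by random clusters [19], [20]. The standard cluster representation reveals too much to give a tight bound. The new step is a representation that depends on the current posterior and gives a tight one (Lemmas 3 and 4).

## II. PROBLEM FORMULATION

### A. Data Model

The sequences are indexed by the vertices of a countable rooted tree that contains an infinite ray from the root. The half-line of [1] and the two-sided line are examples. Sequence $v$ has a label $T_v\in\{0,1\}$. The root has label 1 with probability $\epsilon\in(0,1)$. Each child $v$ draws its label from that of its parent $u$, independently across edges, with

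$$\mathbb P(T_v=1\mid T_u=j)=\epsilon_j\in(0,1),\qquad j\in\{0,1\}.$$

Define

$$\lambda=\epsilon_1-\epsilon_0,\qquad p=\frac{\epsilon_0}{1-\lambda},\qquad \bar x=p+\lambda(x-p),\qquad o(x)=\frac{x}{1-x}.$$

If a parent has label 1 with probability $x$, its child does so with probability $\bar x$. The start is *stationary* if $\epsilon=p$.

Given the labels, the sequences are independent and follow one of two models.

- *Discrete time.* Sequence $v$ is i.i.d. with law $F_{T_v}$ and density $f_{T_v}$. The divergences $D_0=D_{\rm KL}(f_0\|f_1)$ and $D_1=D_{\rm KL}(f_1\|f_0)$ are positive and finite. We write $L=\log(f_1/f_0)$.
- *Brownian.* Sequence $v$ is $\mu T_vt+W^v_t$, where $W^v$ is a standard Brownian motion and $\mu\neq0$. Here $D_0=D_1=\mu^2/2$.

Let $D=\max\{D_0,D_1\}$. Probabilities and expectations given label $j$ are denoted by $\mathbb P_j$ and $\mathbb E_j$.

### B. Sampling Model

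Initially only the root is *open*. Using its past data and an independent random seed, a procedure repeatedly chooses one of three actions.

- **A1) Detection:** stop and declare an open sequence $\delta$.
- **A2) Observation:** choose any open sequence and read fresh data from it up to a stopping time.
- **A3) Exploration:** open a child of any open sequence, at a delay $d>0$.

Detection must occur after finitely many actions almost surely. Moving between open sequences is free. A procedure is *linear* if each action declares, observes, or opens a child of the most recently opened sequence.

### C. Performance Criterion

Let $\tau$ be the total observation time and $N$ the number of explorations. For $\alpha\in(0,1)$, define

$$R(\alpha)=\inf\big\{\mathbb E\{\tau+dN\}:\ \mathbb P(T_\delta=0)\le\alpha\big\}.$$

Let $R_{\rm lin}(\alpha)$ be the same infimum over linear procedures. The question is whether $R=R_{\rm lin}$. We put $\kappa=Dd$, which expresses the exploration delay in nats.

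The model of [1] is the discrete-time model on the half-line with linear procedures. In place of the delay $d$, it requires at least one sample from every opened sequence. We return to it in Section V.

## III. HOMOGENEOUS CORRELATION

### A. Linear Search

We first solve the linear problem. Define

$$\varphi(x)=(2x-1)\log o(x),$$

so that

$$\varphi'(x)=2\log o(x)+o(x)-\frac1{o(x)},\qquad \varphi''(x)=\frac1{x^2(1-x)^2}.\tag{1}$$

The following standard identity converts changes in $\varphi$ into time.

**Lemma 1:** Suppose that a sequence has label 1 with probability $x\in(0,1)$ and is observed up to a stopping time $\sigma$ of finite mean. Its new posterior $x'$ satisfies $\mathbb Ex'=x$ and

$$\mathbb E\varphi(x')-\varphi(x)=xD_1\mathbb E_1\sigma+(1-x)D_0\mathbb E_0\sigma\le D\,\mathbb E\sigma.$$

Equality holds when $D_0=D_1$.

*Proof:* Let $T$ be the label and $L_\sigma$ the accumulated log-likelihood ratio. The posterior is the conditional mean of $T$, and $\log o(x')=\log o(x)+L_\sigma$. Hence $\mathbb E\varphi(x')=\mathbb E\{(2T-1)(\log o(x)+L_\sigma)\}$. Apply Wald's identity [21] under each label. ∎

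Next define

$$m=\min_{0<x<p}\frac{\kappa+\varphi(x)-\varphi(\bar x)}{\bar x-x},\qquad \Phi(x)=\varphi(x)+mx.\tag{2}$$

Let $b$ be the minimizer in (2), let $s=\bar b$, and let $r$ be the minimizer of the strictly convex function $\Phi$ on $(0,1)$. We call $r$ the *index*.

**Lemma 2:** These quantities are well defined and have the following properties.

1. The function $\Gamma(x)=\Phi(\bar x)-\Phi(x)$ is strictly concave on $(0,1)$, with maximum $\kappa$ at $b$. In particular,
$$\Phi(s)-\Phi(b)=\kappa,\qquad \Phi'(b)=\lambda\Phi'(s).\tag{3}$$
2. If $\lambda\ge0$, then $r\le b<s\le p$. If $\lambda<0$, then $b<r<s$.
3. The threshold $b$ is the unique solution in $(0,p)$ of
$$\int_b^{\bar b}\frac{p-x}{x^2(1-x)^2}\,dx=\kappa.\tag{4}$$
Both $b$ and $r$ are continuous in $\kappa$ and tend to $p$ as $\kappa\downarrow0$.

*Proof:* See Appendix A.

Thus $b$ tends to the switching threshold $p$ of [1] as the exploration delay vanishes. We denote the following linear procedure by $\mathcal S$.

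> **Algorithm 1: Linear search $\mathcal S$.** Fix an infinite ray, and let $\pi$ be the posterior of the most recently opened sequence. Repeat:
>
> 1. If $\pi\ge1-\alpha$, declare this sequence.
> 2. If $\pi\le b$, open the next sequence on the ray, so that $\pi$ becomes $\bar\pi$.
> 3. Otherwise, observe this sequence until $\pi$ leaves $(b,1-\alpha)$.

Our exact results assume

$$b\le\epsilon\le1-\alpha,\qquad s\le1-\alpha.\tag{5}$$

For a stationary start and $\lambda\ge0$, this covers every $\alpha\le1-p$. Larger error levels require no search. Define

$$K(\alpha)=\frac{\Phi(1-\alpha)-\Phi(\epsilon)}{D}.\tag{6}$$

**Theorem 1 (Linear Search):** In the Brownian model under (5), for either sign of $\lambda$, we have $R_{\rm lin}(\alpha)=K(\alpha)$, and $\mathcal S$ attains this value.

*Proof:* Take a linear procedure with finite mean delay and error at most $\alpha$. An observation raises the mean of $\Phi(\pi)$ by $D$ times its mean duration. An exploration raises $\Phi(\pi)$ by $\Gamma(\pi)\le\kappa$. Since $\Phi$ is bounded below, Fatou's lemma gives

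$$\mathbb E\Phi(\pi_{\rm end})-\Phi(\epsilon)\le D\,\mathbb E\{\tau+dN\}.$$

Also $\mathbb E\pi_{\rm end}\ge1-\alpha>r$. Jensen's inequality and the monotonicity of $\Phi$ on $[r,1)$ give the lower bound.

Under $\mathcal S$, the posterior stays in $[b,1-\alpha]$, and every exploration occurs at $b$. An observation started at $s$ ends in detection with probability $(s-b)/(1-\alpha-b)>0$. The search therefore ends, with $\pi_{\rm end}=1-\alpha$. Every step above is then an equality, by bounded convergence. ∎

### B. Search With Revisits

Let $Q_x$ be the joint law of the labels of a parent and its child when the parent has label 1 with probability $x$. Let $\Delta_y$ be the law of two identical Bernoulli($y$) labels. Let $\Pi_{y,y'}$ be the law of two independent labels with means $y$ and $y'$. Define $\theta(x)$ and $\beta(x)$ by

$$\theta(x)=\frac{\lambda x(1-x)}{\bar x(1-\bar x)},\qquad o(\beta(x))=\frac{o(x)\,o(\bar x)}{o(p)}.$$

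Then

$$Q_x=\theta(x)\,\Delta_{\bar x}+(1-\theta(x))\,\Pi_{\beta(x),\bar x}.\tag{7}$$

To verify this, let $h_j$ be the probability under $Q_x$ that the parent has label 1 given that the child has label $j$. The regression slope $h_1-h_0$ equals $\theta(x)$. The positive numbers

$$h_0=\frac{x(1-\epsilon_1)}{1-\bar x},\qquad 1-h_1=\frac{(1-x)\epsilon_0}{\bar x}$$

therefore have sum $1-\theta(x)$, and their ratio is $o(\beta(x))$. Hence

$$h_j=(1-\theta(x))\beta(x)+\theta(x)j,\tag{8}$$

which is (7). For $\lambda\ge0$ the right side of (7) is a mixture. For $\lambda<0$ it is a signed combination.

Write $\theta=\theta(b)$ and $\beta=\beta(b)$. Iterating (8) shows that, in the Brownian model, the posteriors far behind $\mathcal S$ approach $\beta$. On the other hand, (6) is also the limiting delay, as $d\downarrow0$, when all new sequences are independent with prior $r$. So $\beta$ measures what the search leaves behind, and $r$ measures what lies ahead. The next lemma compares them.

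**Lemma 3:** For every kernel and every $\kappa>0$, the difference $r-\beta$ has the same sign as $\lambda$.

*Proof:* See Appendix B.

*Case 1 (Positive Dependence):* Lemma 3 alone does not settle this case. A competitor might leave a promising sequence early, gather evidence nearby, and return. To control every such strategy, define the surplus

$$V_r(x)=\begin{cases}\varphi(x)-\varphi(r)-\varphi'(r)(x-r),&x\ge r,\\ 0,&x<r,\end{cases}$$

and abbreviate it to $V$. This function is nonnegative, nondecreasing, convex, and continuously differentiable. It equals $\Phi-\Phi(r)$ on $[r,1)$, and $\varphi-V$ is convex.

**Lemma 4 (Splitting):** Let $\lambda\ge0$. For every $x\in(0,1)$ there are $\eta\in[0,1]$ and $y,y',y''\in(0,1)$ such that $Q_x=\eta\Delta_y+(1-\eta)\Pi_{y',y''}$ and

$$\eta V(y)+(1-\eta)\big[V(y')+V(y'')\big]\le V(x)+\kappa.\tag{9}$$

*Proof:* See Appendix C.

In words, one bit of side information makes a new label either identical to its parent's or independent of it. The mean surplus created in this way never exceeds the exploration cost.

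The standard cluster representation $Q_x=\lambda\Delta_x+(1-\lambda)\Pi_{x,p}$ does not have this property. It creates surplus $(1-\lambda)V(p)$, which exceeds $\kappa$ for $0<\lambda<1$ by (3) and strict convexity.

**Theorem 2 (Optimality of Linear Search):** Let $\lambda\ge0$. In either observation model, on every tree, and for all $\epsilon,\alpha\in(0,1)$,

$$R(\alpha)\ge\frac{V(1-\alpha)-V(\epsilon)}{D}.\tag{10}$$

In the Brownian model under (5), we have $R(\alpha)=R_{\rm lin}(\alpha)=K(\alpha)$, and $\mathcal S$ is optimal among all procedures.

*Proof:* See Appendix D.

**Corollary 1 (No Turning Back):** Consider the Brownian model on the two-sided line, with $\lambda\ge0$ and a stationary start. Suppose that the searcher pays $d$ for every step in either direction and must declare a visited sequence. At every error level, some optimal search never turns around.

*Proof:* The searcher pays at least $dN$ for travel, and $\mathcal S$ pays exactly $dN$. Apply Theorem 2 if $\alpha\le1-p$, and stop at once otherwise. ∎

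Minimizing over $\alpha$ gives the same conclusion for the Bayesian cost that adds the error probability to a multiple of the mean delay.

*Case 2 (Negative Dependence):* Lemma 3 now gives $\beta>r$, and a single revisit exploits this.

**Theorem 3 (Benefit of Going Back):** In the Brownian model, let $\lambda<0$, $b\le\epsilon<1-\alpha$, and $s<1-\alpha$. Then $R(\alpha)<R_{\rm lin}(\alpha)$. For a stationary start, these conditions hold whenever $\alpha\le1-\epsilon_0$.

*Proof:* Number the sequences on the ray $1,2,\dots$ and run $\mathcal S$. Since $b<r<s$, with positive probability sequence 2 is opened and its posterior falls to $r$. From that moment, the remaining mean delay of $\mathcal S$ is $[\Phi(1-\alpha)-\Phi(r)]/D$.

Observing sequence 2 does not change the conditional law of $T_1$ given $T_2$. By (8) and Lemma 3, the posterior of sequence 1 at that moment is

$$y=(1-\theta)\beta+\theta r=r+(1-\theta)(\beta-r)>r.$$

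If $y\ge1-\alpha$, declare sequence 1, which saves all the remaining delay. Otherwise, observe sequence 1 until its posterior leaves $(r,1-\alpha)$. At the upper exit, declare it. At the lower exit, resume $\mathcal S$ at sequence 2 with its updated posterior.

The data do not change the odds ratio between $T_1$ and $T_2$, which is below 1. Lowering the posterior of sequence 1 by observing it therefore raises that of sequence 2 above $r$. By Theorem 1, the resumed search has mean delay at most $[\Phi(1-\alpha)-\Phi(r)]/D$.

Let $q$ be the probability of the lower exit. By Lemma 1, $D$ times the new remaining mean delay is at most

$$q\Phi(r)+(1-q)\Phi(1-\alpha)-\Phi(y)+q\big[\Phi(1-\alpha)-\Phi(r)\big]=\Phi(1-\alpha)-\Phi(y).$$

This is smaller than $\Phi(1-\alpha)-\Phi(r)$. Every declared sequence has posterior at least $1-\alpha$, so the error constraint holds. The last assertion follows from $b<p<s<\epsilon_0$. ∎

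## IV. NON-HOMOGENEOUS CORRELATION

Now let each edge $e$ have its own kernel, with parameters $\lambda_e\ge0$ and $p_e$, and its own delay $d_e>0$. The total delay is $\tau$ plus the delays of the explored edges. Let $r_e$ be the index computed from this kernel and $\kappa_e=Dd_e$.

**Theorem 4 (Edge Index):** Suppose that $r^*=\sup_er_e<1$. In either observation model,

$$R(\alpha)\ge\frac{V_{r^*}(1-\alpha)-V_{r^*}(\epsilon)}{D}.$$

Suppose further that the observations are Brownian, and that some infinite ray from the root has identical edges that have index $r^*$ and satisfy (5). Then $\mathcal S$ along that ray is optimal.

*Proof:* Appendix D applies once (9) holds on each edge with $V_{r^*}$ and $\kappa_e$. If $r^*<p_e$, Lemma 2 and the intermediate value theorem give a $\kappa'\in(0,\kappa_e]$ for which this kernel has index $r^*$. Use Lemma 4 with $\kappa'$.

If $r^*\ge p_e$, use $Q_x=\lambda_e\Delta_x+(1-\lambda_e)\Pi_{x,p_e}$. This creates no surplus, because $V_{r^*}(p_e)=0$. Theorem 1 gives attainment. ∎

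The index thus puts the prevalence, correlation, and delay of a branch on one scale. Once a homogeneous ray of maximal index is available, mixing it with other branches gains nothing.

## V. PERFORMANCE ANALYSIS IN DISCRETE TIME

In discrete time the posterior overshoots the thresholds. As in [1] and [3], we control this through the mean excess of the log-likelihood ratio. Let $C$ be the supremum, over $j\in\{0,1\}$ and $u\ge0$, of

$$\mathbb E_j\{L-u\mid L\ge u\}\quad\text{and}\quad\mathbb E_j\{-L-u\mid L\le-u\},$$

omitting null conditioning events.

**Theorem 5 (Overshoot Bound):** In discrete time, let $\lambda\ge0$, $C<\infty$, and assume (5). There is a constant $M$, depending only on $(\epsilon_0,\epsilon_1,\kappa)$, such that

$$K(\alpha)\le R(\alpha)\le R_{\rm lin}(\alpha)\le\frac{DK(\alpha)+MC}{\min\{D_0,D_1\}}.$$

*Proof:* See Appendix E.

For $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(\mu,1)$, we have $D_0=D_1$ and $C=O(|\mu|)$ as $\mu\to0$. With the kernel, $\kappa$, and $\epsilon<1-\alpha$ fixed, it follows that $R_{\rm lin}/R=1+O(|\mu|)$.

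Overshoot can nevertheless make going back strictly useful, because sequences are discarded with unequal amounts of evidence against them. We show this in the exact model of [1], where the cost is $\mathbb P(T_\delta=0)+c\,\mathbb E\tau$.

For $\lambda\ge0$, Theorems 1 and 2 of [1] state that the optimal linear rule moves on when the posterior is below $p$ and stops when it reaches a threshold $\pi_U^*$. We have $\pi_U^*>p$ for all small $c$, since the optimal cost tends to zero with $c$.

**Theorem 6 (Strict Gain):** In the model of [1], let $\lambda>0$, $\epsilon=p$, and $\pi_U^*>p$. Suppose that $\mathbb P_0(-u<L<0)>0$ for every $u>0$. Then the optimal linear rule is strictly improved by a procedure that may return to the first sequence, and that still samples every sequence it opens.

*Proof:* See Appendix F.

The support condition holds for any two distinct Gaussian laws.

## VI. CONCLUSION

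For Brownian observations, Markov labels with a stationary start, and a fixed delay per new sequence, free revisits have no value under nonnegative correlation. Under negative correlation they have positive value at small error levels. Both conclusions come from comparing the index $r$ with the posterior $\beta$ that linear search leaves behind. In the discrete-time model of [1], overshoot gives a second reason to go back. We have not determined the optimal procedure in either setting where going back helps.

## APPENDIX A
## PROOF OF LEMMA 2

On $(0,p)$ we have $\bar x-x=(1-\lambda)(p-x)>0$. The ratio in (2) is continuous and tends to $+\infty$ at both endpoints, so it has a minimizer. By (1), $\varphi'$ increases from $-\infty$ to $+\infty$, so $r$ exists and is unique.

We can write $\bar x=|\lambda|y+(1-|\lambda|)y'$, where $y$ is $x$ or $1-x$ and $y'=\min\{\epsilon_0,\epsilon_1\}/(1-|\lambda|)\in(0,1)$. Concavity of $y(1-y)$ gives

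$$\bar x(1-\bar x)>|\lambda|\,x(1-x).\tag{11}$$

Hence $\Gamma''(x)=\lambda^2\varphi''(\bar x)-\varphi''(x)<0$ on $(0,1)$. By (2), $\Gamma\le\kappa$ on $(0,p)$, with equality exactly at the minimizers. Strict concavity makes $b$ unique and proves part 1.

Since $b<s$, we have $\Phi'(b)<\Phi'(s)$. Together with (3), this forces $\Phi'(s)>0$ and shows that $\Phi'(b)$ has the sign of $\lambda$. Also $p-s=\lambda(p-b)$. This proves part 2.

The integral in (4) equals $\big[(p-x)\Phi'(x)+\Phi(x)\big]_b^s$, which is $\kappa$ by (3). As a function of $b$, this integral has derivative $(p-b)\Gamma''(b)<0$ on $(0,p)$ and vanishes at $p$. This proves the claims about $b$. Those about $r$ follow from the identity

$$(1-\lambda)\varphi'(r)=\varphi'(b)-\lambda\varphi'(s),\tag{12}$$

which is the second equation in (3). ∎

## APPENDIX B
## PROOF OF LEMMA 3

If $\lambda=0$, then $s=p$ and $r=b=\beta$. Otherwise put

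$$P=o(p),\qquad w=P/o(b)>1,\qquad z=o(s)/P.$$

The odds of $b$, $s$, and $\beta$ are $P/w$, $Pz$, and $Pz/w$. We have $wz>1$, and $1-z$ has the sign of $\lambda$. Moreover,

$$o(\bar x)=\frac{\epsilon_0+\epsilon_1o(x)}{1-\epsilon_0+(1-\epsilon_1)o(x)}.$$

Replacing $o(x)=P$ by $P/w$ lowers the numerator and divides the denominator by less than $w$. Hence $z<w$.

Let $\ell(y)=(\log y)/(y-1)$, with $\ell(1)=1$. From (1) and the definitions,

$$\begin{aligned}
\varphi'(b)-\varphi'(\beta)&=(1-z)\Big[2\ell(z)+\frac Pw+\frac w{Pz}\Big],\\
\varphi'(s)-\varphi'(b)&=(wz-1)\Big[2\ell(wz)+\frac Pw+\frac1{Pz}\Big],\\
\frac{\lambda}{1-\lambda}=\frac{p-s}{s-b}&=\frac{(1-z)(w+P)}{(1+P)(wz-1)}.
\end{aligned}$$

By (12), $\varphi'(r)=\varphi'(b)-\frac{\lambda}{1-\lambda}[\varphi'(s)-\varphi'(b)]$. Substituting, and using $y\ell(y)=\ell(y)+\log y$, we obtain

$$\varphi'(r)-\varphi'(\beta)=\frac{1-z}{1+P}\Big(\frac{a_0}{z}+Pa_1\Big),$$

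where

$$\Lambda=\ell(z)-\ell(wz),\qquad a_0=w-1-2\log w+2\Lambda,\qquad a_1=2\Lambda-\frac{w-1}{w}.$$

It remains to show that $a_0/z+Pa_1>0$.

We use two elementary facts. First, $2\log w<w-1/w$ for $w>1$. Second, $\ell(e^u)=\frac u2\coth\frac u2-\frac u2$ is strictly convex in $u$, so $\Lambda$ is strictly decreasing in $z$ for fixed $w$.

Since $z<w$, we get $\Lambda>\ell(w)-\ell(w^2)=(\log w)/(w+1)$. Therefore

$$a_0>\frac{w^2-1-2w\log w}{w+1}>0.$$

*Positive $\lambda$.* Here $z<1$, so $\Lambda>1-\ell(w)>(w-1)/(2w)$. Thus $a_1>0$, and the claim follows.

*Negative $\lambda$.* Here $1<z<w$. Since $\epsilon_0<1$ and $b<p$,

$$1-s=1-\epsilon_0+|\lambda|b>\frac bp\big(1-\epsilon_0+|\lambda|p\big)=\frac bP.$$

Taking reciprocals gives $1+Pz<P+w$, that is, $P<P_*$ with $P_*=(w-1)/(z-1)$. For fixed $w$ and $z$, the expression $a_0/z+Pa_1$ is affine in $P$ and positive at $P=0$. It suffices to check it at $P_*$.

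Using $(wz-1)\Lambda=z(w-1)\ell(z)-\log w$, we find

$$z(z-1)\Big(\frac{a_0}z+P_*a_1\Big)=(z-1)a_0+z(w-1)a_1=z(w-1)\big[\chi(z)-\chi(w)\big],$$

where $\chi(y)=2\ell(y)-1/y$. For $y>1$, Taylor's theorem gives $y\log y-y+1>(y-1)^2/(2y)$. Hence

$$\chi'(y)=\frac1{y^2}-\frac{2(y\log y-y+1)}{y(y-1)^2}<0.$$

Therefore $\chi(z)>\chi(w)$, which completes the proof. ∎

## APPENDIX C
## PROOF OF LEMMA 4

*The case $x\le b$.* Use (7). The function $\beta(x)$ is increasing, so Lemma 3 gives $\beta(x)\le\beta\le r$. Thus $V(\beta(x))=0$, and the left side of (9) equals $V(\bar x)$. With $u=\max\{x,r\}\in[r,b]$,

$$V(\bar x)\le V(\bar u)=V(u)+\Gamma(u)\le V(x)+\kappa.$$

*The case $x>b$.* We reweight the decomposition at $b$. For $y\in(0,1)$ and $t\ge1$, put

$$Z_y(t)=1-y+yt,\qquad y_t=\frac{yt}{Z_y(t)},\qquad \omega_y(t)=Z_y(t)V(y_t).$$

Choose $t>1$ with $x=b_t$. To obtain $Q_x$ from $Q_b$, multiply by $t$ the outcomes in which the parent has label 1, and normalize. Applying this to (7) gives

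$$Q_x=\frac{\theta Z_s(t)}{Z_b(t)}\,\Delta_{s_t}+\frac{(1-\theta)Z_\beta(t)}{Z_b(t)}\,\Pi_{\beta_t,s}.$$

For this mixture, (9) is the inequality $f(t)\le0$, where

$$f(t)=\theta\omega_s(t)+(1-\theta)\big[\omega_\beta(t)+Z_\beta(t)V(s)\big]-\omega_b(t)-\kappa Z_b(t).$$

We show that $f(1)=f'(1)=0$ and that $f$ is concave on $[1,\infty)$.

The decomposition (7) and the definition of $\theta$ give

$$b=\theta s+(1-\theta)\beta,\qquad \theta s(1-s)=\lambda b(1-b).\tag{13}$$

Lemma 3 gives $V(\beta)=V'(\beta)=0$. Since $r\le b<s$, the identities (3) hold with $V$ in place of $\Phi$. Therefore $f(1)=V(s)-V(b)-\kappa=0$.

Differentiation gives

$$\omega_y'(t)=yV(y_t)+\frac{y(1-y)}{Z_y(t)}V'(y_t).$$

By (13) and (3),

$$f'(1)=b\big[V(s)-V(b)-\kappa\big]+b(1-b)\big[\lambda V'(s)-V'(b)\big]=0.$$

The derivative $\omega_y'$ is continuous. Except at the single point where $y_t=r$, (1) yields

$$\omega_y''(t)=\frac{y^2(1-y)^2}{Z_y(t)^3}V''(y_t)=\frac{Z_y(t)}{t^2}\,\mathbf 1\{y_t>r\}.$$

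For $t>1$ we have $b_t>r$. So, with at most one exceptional point,

$$t^2f''(t)\le\theta Z_s(t)+(1-\theta)Z_\beta(t)-Z_b(t)=0$$

by (13). Hence $f\le0$ on $[1,\infty)$. ∎

## APPENDIX D
## PROOF OF THEOREM 2

Fix a procedure with finite mean delay and error at most $\alpha$. We attach an auxiliary bit to every exploration. The procedure does not see these bits, so its performance is unchanged. Let $\mathcal G_k$ be generated by the random seed and by the first $k$ actions, with their data and bits.

We maintain a $\mathcal G_k$-measurable partition of the open sequences into *blocks* such that, conditionally on $\mathcal G_k$:

1. all sequences in a block have the same label;
2. the block labels are independent, and block $B$ has label 1 with some probability $x_B\in(0,1)$;
3. given the open labels, the remaining labels and all unread data follow the original model.

Initially the root is the only block. Define

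$$U_k=\sum_BV(x_B),\qquad\text{so that}\quad U_0=V(\epsilon).$$

*Observation.* Suppose that a sequence in block $B$ is observed for a time $\sigma$. Its choice and stopping rule are determined by $\mathcal G_k$. The likelihood of the new data depends only on the label of $B$. Properties 1–3 therefore persist, and only $x_B$ changes.

Since $\varphi-V$ is convex, Jensen's inequality shows that the mean increase of $V(x_B)$ is at most that of $\varphi(x_B)$. Lemma 1, applied conditionally, gives

$$\mathbb E\{U_{k+1}-U_k\mid\mathcal G_k\}\le D\,\mathbb E\{\sigma\mid\mathcal G_k\}.$$

*Exploration.* Suppose that a child $v$ of $u\in B$ is opened. No descendant of $v$ is open. Given $\mathcal G_k$, the pair $(T_u,T_v)$ therefore has law $Q_{x_B}$ and is independent of the other block labels.

Take the mixture of Lemma 4 at $x=x_B$. Using fresh randomness, set the auxiliary bit to 1 with probability

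$$\frac{\eta\,\Delta_y(T_u,T_v)}{Q_{x_B}(T_u,T_v)}.$$

Given $\mathcal G_k$, the bit equals 1 with probability $\eta$. In that case the pair has law $\Delta_y$, so we add $v$ to $B$ and set $x_B=y$. Otherwise the pair has law $\Pi_{y',y''}$, so we set $x_B=y'$ and create the block $\{v\}$ with parameter $y''$.

The likelihood of the bit involves only these two labels, so properties 1–3 persist. By (9),

$$\mathbb E\{U_{k+1}-U_k\mid\mathcal G_k\}\le\kappa=Dd.$$

*Detection.* Freeze $U_k$ at detection. Sum the two bounds and use Fatou's lemma, which applies because $U_k\ge0$. This gives

$$\mathbb EU_{\rm end}\le V(\epsilon)+D\,\mathbb E\{\tau+dN\}.$$

Let $x_*$ be the final parameter of the block containing $\delta$. Then $\mathbb Ex_*=\mathbb P(T_\delta=1)\ge1-\alpha$. Since $V$ is nonnegative, convex, and nondecreasing,

$$\mathbb EU_{\rm end}\ge\mathbb EV(x_*)\ge V(1-\alpha).$$

This proves (10).

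Under (5), we have $r\le b\le\epsilon\le1-\alpha$, so the right side of (10) equals $K(\alpha)$. Theorem 1 completes the proof. ∎

## APPENDIX E
## PROOF OF THEOREM 5

The lower bound is (10). For the upper bound we analyze $\mathcal S$, whose error is at most $\alpha$.

Observations preserve the mean of $\pi$, and each exploration raises $\pi$ by at least $s-b$. With $n_0=1/(s-b)$, it follows that $\mathbb EN\le n_0$ and that at most $n_0$ explorations occur consecutively. There are at most $N+1$ observation actions. Each is a sequential probability ratio test of finite mean duration.

Condition one such test on the label, the exit step, the position before that step, and the side of exit. Its mean overshoot in log-odds is then at most $C$. The sum $O$ of all overshoots therefore satisfies $\mathbb EO\le(n_0+1)C$.

By (1), $M_0=\sup_xx(1-x)|\Phi'(x)|$ is finite. As functions of the log-odds, $\Phi$ is $M_0$-Lipschitz, and $\Gamma$ is $2M_0$-Lipschitz by (11). In particular, throughout the search $|\Phi(\pi)|$ is at most a constant plus $M_0O$. Lemma 1 and dominated convergence give

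$$\min\{D_0,D_1\}\,\mathbb E\{\tau+dN\}\le\mathbb E\Phi(\pi_{\rm end})-\Phi(\epsilon)+\mathbb E\sum\big[\kappa-\Gamma(\pi)\big],$$

where the sum runs over the posteriors at which explorations occur.

An upper overshoot $u$ makes $\Phi(\pi_{\rm end})$ exceed $\Phi(1-\alpha)$ by at most $M_0u$. A lower overshoot $u$ is followed by at most $n_0$ explorations. Each starts within $u$ of $b$ in log-odds, and so contributes at most $2M_0u$ to the sum. The right side is therefore at most $DK(\alpha)+2M_0n_0\,\mathbb EO$. Take $M=2M_0n_0(n_0+1)$. ∎

## APPENDIX F
## PROOF OF THEOREM 6

Let $G(x)$ be the optimal linear cost-to-go at posterior $x$, and let $J_2(x)$ be its mean after one more sample from the same sequence. We use the following facts from [1, Sec. III].

- The function $J_2$ is concave, and $J_2(0)>J_2(\epsilon_0)$.
- For $x<p<\pi_U^*$, we have $G(x)=c+J_2(\bar x)\le1$.
- The optimal total cost from the stationary start is $g=c+J_2(p)$.

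By the first fact, $J_2$ is strictly decreasing on $[\epsilon_0,1]$. Since $\lambda>0$, the function $G$ is decreasing and strictly larger than $g$ on $[0,p)$.

The optimal rule applies the following test to the first sequence. It samples until the accumulated log-likelihood ratio becomes negative (rejection) or reaches $\log[o(\pi_U^*)/o(p)]$ (acceptance). Under prior $p$, let $\rho$ be the probability of rejection. Let $a$ be the mean sampling cost of the test plus its probability of wrong acceptance.

The posterior is a bounded martingale that starts at $p$ and is below $p$ on rejection. Hence $\rho<1$. After rejection the remaining cost is at least $g$, so

$$a\le(1-\rho)g.\tag{14}$$

Fix a compact interval $I\subset(-\infty,0)$ with $\mathbb P_0(L\in I)>0$. Let $E_n$ be the event that each of the first $n-1$ samples has $L\in(-n^{-2},0)$ and the $n$th has $L\in I$. This event has positive probability. On it, the optimal rule takes exactly one sample from each of the first $n$ sequences.

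On $E_n$, the first $n-1$ samples change every posterior probability by a factor in $[e^{-1/n},e^{1/n}]$. The stationary chain also satisfies $|\mathbb P(T_1=1\mid T_n)-p|\le\lambda^{n-1}$. Thus, uniformly on $E_n$ as $n\to\infty$:

- the posterior $x$ of sequence $n$ eventually lies in a fixed compact subset of $(0,p)$;
- the posterior law of $(T_1,T_n)$ differs from $\Pi_{p,x}$ by an amount that tends to zero.

Modify the rule on $E_n$ as follows. Return to sequence 1 and apply the test with fresh samples. On acceptance, declare sequence 1. On rejection, ignore these samples and continue as the original rule would from $x$.

Given the past and the pair $(T_1,T_n)$, the mean cost of this continuation depends only on that pair and on $x$. Its average under $\Pi_{p,x}$ is $a+\rho G(x)\le2$. The four probabilities under $\Pi_{p,x}$ are bounded away from zero, so the four conditional costs are uniformly bounded.

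The true remaining cost therefore differs from $a+\rho G(x)$ by an amount that tends to zero uniformly on $E_n$. By (14),

$$a+\rho G(x)\le G(x)-(1-\rho)\big[G(x)-g\big].$$

The subtracted term is bounded away from zero on the compact range of $x$. For large $n$, the modification strictly lowers the cost on $E_n$ and changes nothing elsewhere. ∎
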